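\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Var}{\operatorname{Var}}
\def\BB{\mathbb{B}}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\def\dint{\mathrm{d}}

\begin{document}

\title{\bfseries Upper tails for edge counts in\\ high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the random geometric graph with distance parameter $\delta$ over a stationary Poisson process in $\RR^d$, count the edges whose midpoint lies in the unit ball. As $d\to\infty$, we find the logarithmic asymptotics, with exact constants, of the probability that this count exceeds its mean $\mu$ by a fixed factor. The parameter $\delta$ may depend on $d$ but has to stay away from $1$ and $4$. The mean has to diverge, and for $1<\delta<4$ it has to be of larger order than the maximal expected degree. If $\delta$ has a limit in $[0,1)$ other than a critical value $q_c\approx0.951$, and if $\log(1/\delta)\ll d$ and $\mu\gg d^2\log^6(1/\delta)$, we also describe the conditioned graph. Below $q_c$ the excess edges are spanned by points near a sphere of radius $\delta/\sqrt2$, and the giant clique known from fixed dimension is absent when $\mu$ grows at least exponentially. Above $q_c$ they are spanned by points near two concentric spheres.
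\end{abstract}

\section{Introduction and main results}

For each $d\in\NN$ choose an intensity $\lambda_d>0$ and a distance parameter $\delta_d>0$, and let $\eta_d$ be a stationary Poisson point process in $\RR^d$ with intensity $\lambda_d$. Joining all pairs of points at distance at most $\delta_d$ produces the random geometric graph, for which \cite{Penrose} is the standard reference. Grygierek and Th\"ale \cite{GT} studied the number of its edges with midpoint in the unit ball $\BB^d$,
\[
\cE_d:=\frac12\sum_{\substack{x,y\in\eta_d\\ x\neq y}}{\bf 1}\big\{\|x-y\|\le\delta_d,\ \|x+y\|\le2\big\}\,,\qquad
\mu_d:=\EE[\cE_d]=\frac12\,\kappa_d^2\lambda_d^2\delta_d^d\,,
\]
where $\kappa_d$ is the volume of $\BB^d$. For $\delta_d=1/d$ they proved a quantitative central limit theorem as $d\to\infty$, assuming that $\mu_d\to\infty$. The corresponding Poisson limit theorem is in \cite{Grygierek}, and limit theorems for sparse high-dimensional graphs in the maximum norm are in \cite{BHRW}.

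We ask how unlikely the event
\[
\cT_d:=\{\cE_d\ge(1+t)\mu_d\}
\]
is, where $t>0$ is fixed throughout, and which configurations produce it. In fixed dimension the answer is due to Chatterjee and Harel \cite{CH}, who work on the torus: about $\sqrt{2t\mu}$ points gather in one ball of diameter $\delta$ and form a giant clique. There is a reason to expect something else as $d\to\infty$. Independent isotropic vectors are then nearly orthogonal, so most pairs of points in a ball of radius just below $\delta/\sqrt2$ are adjacent, and this ball has exponentially larger volume than a ball of diameter $\delta$. We shall see that this picture is correct for small $\delta$, and that two further phases occur when $\delta$ is comparable with the radius of the window.

The midpoint rule treats $x-y$ and $x+y$ alike, which leads to a symmetry between $\delta$ and $4/\delta$ in the results. Put
\[
q_d:=\min\{\delta_d,4/\delta_d\}\in(0,2]\qquad\text{and}\qquad\Delta_d:=\kappa_d\lambda_d\min\{\delta_d,2\}^d\,.
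\]
The second quantity is the largest expected number of counted edges at a given vertex. Let $H(s):=(1+s)\log(1+s)-s$, and for $q\in(0,1)$ define
\begin{equation}\label{eq:J}
J(q):=\min_{0<u\le1/2}\Big(\log\frac1{q(1-u)}\cdot\log\frac{1-u}{qu^2}\Big)^{1/2}\,.
\end{equation}
Lemma \ref{lem:min} provides a constant $q_c\in(0,1)$, numerically $q_c\approx0.951$, at which the minimizer jumps. For $q\le q_c$ the minimum is attained at $u=1/2$, and $J(q)=\log(2/q)$. For $q>q_c$ it is attained at a unique point $u(q)<1/4$, and $J(q)<\log(2/q)$.

Our first result concerns $\delta_d<1$ and $\delta_d>4$.

\begin{theorem}\label{thm:rate}
Suppose that $\limsup q_d<1$ and $\mu_d\to\infty$. Then
\begin{equation}\label{eq:first}
-\log\PP(\cT_d)=(1+o(1))\min_{0\le s\le t}\Big\{\mu_dH(t-s)+\frac d2\,J(q_d)\sqrt{2s\mu_d}\Big\}\,.
\end{equation}
If in addition
\begin{equation}\label{eq:growth}
\log(1/q_d)=o(d)\qquad\text{and}\qquad d^2\log^6(1/q_d)=o(\mu_d)\,,
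\end{equation}
then
\begin{equation}\label{eq:second}
-\log\PP(\cT_d)=\frac d2\sqrt{2t\mu_d}\,\big(J(q_d)+o(1)\big)\,.
\end{equation}
\end{theorem}

In particular, \eqref{eq:first} holds under exactly the assumptions of \cite{GT}. For $\delta_d=1/d$ and $\mu_d\gg d^2\log^6d$, the last factor in \eqref{eq:second} is $\log(2d)+o(1)$, whereas filling a ball of diameter $\delta_d$ would give $\log(4d)+o(1)$. This precision is enough to identify the geometry of the conditioned graph.

\begin{theorem}\label{thm:structure}
Suppose that $\delta_d\to\delta_\infty\in[0,1)\setminus\{q_c\}$ and that \eqref{eq:growth} holds. Put $k_d:=\sqrt{2t\mu_d}$ and fix $\tau>0$. Conditionally on $\cT_d$, the following holds with probability tending to one.
\begin{itemize}
\item[(a)] If $\delta_\infty<q_c$, there are $z\in\RR^d$ and a set $S_1\subset\eta_d$ spanning at least $(1-\tau)t\mu_d$ counted edges such that
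\[
\Big|\frac{|S_1|}{k_d}-1\Big|\le\tau\qquad\text{and}\qquad\Big|\frac{\|x-z\|}{\delta_d}-\frac1{\sqrt2}\Big|\le\tau\quad\text{for all }x\in S_1\,.
\]
If moreover $\liminf d^{-1}\log\mu_d>0$, then every set of diameter at most $\delta_d$ in $\eta_d\cap(1+\delta_d/2)\BB^d$ has at most $\tau k_d$ points.
\item[(b)] If $\delta_\infty>q_c$, put $u_1:=u(\delta_\infty)$ and $u_2:=1-u_1$. There are $z\in\RR^d$ and disjoint sets $S_1,S_2\subset\eta_d$, whose union spans at least $(1-\tau)t\mu_d$ counted edges, such that for $i=1,2$,
\[
\Big|\frac{|S_i|}{k_d}-\frac{u_i}{\sqrt{u_1(2-u_1)}}\Big|\le\tau\qquad\text{and}\qquad\Big|\frac{\|x-z\|}{\delta_d}-\sqrt{u_i}\Big|\le\tau\quad\text{for all }x\in S_i\,.
\]
\end{itemize}
\end{theorem}

In (b) the inner set is a clique if $\tau$ is small, because $u_1<1/4$. The proof shows that almost all pairs consisting of an inner and an outer point are adjacent.

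For $1<\delta_d<4$ the exponent is linear in $t$. An optimal strategy is now to add vertices of almost maximal degree.

\begin{theorem}\label{thm:hub}
Suppose that $\liminf q_d>1$ and $\mu_d/\Delta_d\to\infty$. Then
\[
-\log\PP(\cT_d)=(1+o(1))\,\frac d2\,\frac{t\mu_d}{\Delta_d}\,\log\frac1{1-q_d^2/4+1/d}\,.
\]
\end{theorem}

At $\delta_d=2$ the last factor is $\log d$. The boundary cases $\delta_d\to1$ and $\delta_d\to4$ are not covered by our results.

The closest earlier work is \cite{CH}. Its proof divides space into small cubes and applies the isodiametric inequality, with constants that depend on the dimension. Theorem \ref{thm:structure} shows that its conclusion does not persist as $d\to\infty$. Concentration inequalities for edge counts, without sharp constants, can be found in \cite{BP}. In growing dimension, decay rates for upper tails were obtained in \cite{DLW} for the spherical and Gaussian inner product graphs. We know of no previous result on the upper tail constant of the Poisson model in growing dimension.

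Our proof borrows several ideas. The reduction to a small set of vertices is a Poisson version of the seed argument of Harel, Mousset and Samotij \cite{HMS}, which refines \cite{JOR}. The competition between Poisson behaviour, dense spots and vertices of high degree is also familiar from \cite{HMS}. The Pythagorean addition of radii, when only most pairs of points matter, appears in work of Szarek and Voiculescu \cite{SV}. In place of a discretization we use a greedy projection, in the spirit of \cite{FK}, after which most pairs of points of a dense set are nearly orthogonal. This leaves a one-dimensional variational problem, which we solve by shifting mass as in \cite{MS}. Cliques are excluded by a geometric form of the algorithm of Kleitman and Winston \cite{KW}.

\medbreak

Section \ref{sec:prelim} collects notation and two tail estimates. The variational problem is solved in Section \ref{sec:var}, and Section \ref{sec:dense} turns its solution into bounds for dense subgraphs. The three theorems are proved in Sections \ref{sec:rate}, \ref{sec:structure} and \ref{sec:hub}.

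\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We usually drop the index $d$, and asymptotic estimates are meant for sufficiently large $d$. We write $V_d$ for Lebesgue measure, $\Lambda=\lambda V_d$ for the intensity measure, $\BB_r(z)$ for the closed ball with radius $r$ and centre $z$, and $[u]$ for the Dirac measure at $u$.

From now on \emph{edge} means counted edge: $x\sim y$ if $\|x-y\|\le\delta$ and $\|x+y\|\le2$. The number of edges spanned by a set $S$ is $e(S)$, and $A(x):=\Lambda(\{y:y\sim x\})$. Let $\rho:=\min\{\delta,2\}$, and let $\sigma:=1$ if $\delta\le2$ and $\sigma:=-1$ otherwise. Then $x\sim y$ implies $\|x-\sigma y\|\le\rho$. Hence all neighbours of a finite set $Y$ lie in
\[
U(Y):=\bigcup_{y\in Y}\BB_\rho(\sigma y)\,,
\]
and
\begin{equation}\label{eq:Delta}
A(x)\le\Lambda(\BB_\rho(0))=\Delta=\sqrt{2\mu}\,q^{d/2}\,.
\end{equation}
All endpoints of edges lie in $\BB_*:=\BB_{1+\delta/2}(0)$, and we put
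\begin{equation}\label{eq:M}
M:=1+\Lambda(\BB_*)=1+\sqrt{2\mu}\,(1+q/2)^dq^{-d/2}\,.
\end{equation}

\subsection{Mecke's formula and two tail estimates}

For measurable $g\ge0$ and $\ell\in\NN$, Mecke's formula \cite[Theorem 4.4]{LP} reads
\[
\EE\sum_{(y_1,\ldots,y_\ell)\in\eta^\ell_{\neq}}g(y_1,\ldots,y_\ell;\eta)
=\int\EE\big[g(y_1,\ldots,y_\ell;\eta\cup\{y_1,\ldots,y_\ell\})\big]\,\Lambda^\ell(\dint(y_1,\ldots,y_\ell))\,,
\]
where the sum runs over tuples of distinct points. It gives $\int A\,\dint\Lambda=2\mu$ and, for every Borel set $G$,
\begin{equation}\label{eq:moments}
\mu-\Delta\Lambda(G)\le\EE[e(\eta\setminus G)]\le\mu\,,\qquad
\Var[e(\eta\setminus G)]\le\mu+\int A^2\,\dint\Lambda\le\mu(1+2\Delta)\,.
\end{equation}
A Poisson variable $N$ with mean $b$ satisfies
\begin{equation}\label{eq:poisson}
\PP(N\ge j)\le(eb/j)^j\quad(j>0)\,,\qquad\PP(N=j)\ge e^{-b}(b/j)^j\quad(j\in\NN)\,.
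\end{equation}

\begin{lemma}\label{lem:union}
Let $f_{\bf y}(x)\ge0$ be measurable in $({\bf y},x)\in\BB_*^\ell\times\RR^d$, and assume that $\int(e^{f_{\bf y}}-1)\,\dint\Lambda\le b$ for all ${\bf y}$. The probability that some tuple ${\bf y}$ of $\ell$ distinct points of $\eta\cap\BB_*$ satisfies $\sum_{x\in\eta\setminus{\bf y}}f_{\bf y}(x)\ge a$ is at most $M^\ell e^{b-a}$.
\end{lemma}
\begin{proof}
For fixed ${\bf y}$ we have $\EE\exp(\sum_{x\in\eta}f_{\bf y}(x))\le e^b$. By Mecke's formula and Markov's inequality, the expected number of such tuples is at most $M^\ell e^{b-a}$.
\end{proof}

The next lemma is the analogue of \cite[Claim 2.1]{HMS}.

\begin{lemma}\label{lem:seed}
Let $n\in\NN$ and $\eps\in(0,1)$. Call a set $S$ a \emph{seed} if $|S|\le2n$ and $e(S)+\sum_{x\in S}A(x)\ge(1-\eps)t\mu$. Then
\[
\PP(\cT\text{ occurs and $\eta$ contains no seed})\le\exp\Big(-\frac{\eps tn}{1+t}\Big)\,.
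\]
\end{lemma}
\begin{proof}
Let $T_j$ count the $j$-tuples of edges, with repetitions allowed, whose union is not a seed. Thus $T_0=1$. Let $T'_j\le T_j$ count those for which the union of every initial segment is not a seed. Write $T'_j=\sum_{S\subset\eta}g_j(S)$, where $g_j(S)$ is the number of these tuples with union $S$. This number depends only on $S$. Since $\EE[e(\eta\cup S)]=\mu+\sum_{x\in S}A(x)+e(S)$ for fixed $S$, Mecke's formula gives, for $j<n$,
\[
\EE[T'_{j+1}]\le\EE[T'_j\,\cE]=\EE\sum_{S\subset\eta}g_j(S)\Big(\mu+\sum_{x\in S}A(x)+e(S)\Big)\le(1+t-\eps t)\mu\,\EE[T'_j]\,.
\]
If there is no seed, then $T'_n=\cE^n$. Markov's inequality therefore bounds the probability in question by $(1-\eps t/(1+t))^n$.
\end{proof}

\section{A variational problem for radial profiles}\label{sec:var}

For $q\in(0,1)$ put $L:=\log(1/q)$ and
\[
W(u):=\log\frac1{qu}\quad(0<u\le1)\,,\qquad F(u):=W(1-u)\big(2W(u)-W(1-u)\big)\quad(0<u\le1/2)\,.
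\]
Then $J^2=\min F$. Since $F(u)\ge LW(u)\ge L^2$ and $F(1/2)=W(1/2)^2$, we have
\begin{equation}\label{eq:JL}
L\le J\le L+\log2\,.
\end{equation}

\begin{lemma}\label{lem:min}
There is $q_c\in(0,1)$ with the following properties. If $q\le q_c$, then $1/2$ minimizes $F$, and it is the only minimizer if $q<q_c$. If $q>q_c$, then $F$ has a unique minimizer $u=u(q)$, which satisfies $u<1/4$ and $W(1-u)=uW(u)$.
\end{lemma}
\begin{proof}
With $a=-\log u$ and $b=-\log(1-u)$ we have $F(u)=L^2+2aL+b(2a-b)$. In particular $F(u)\to\infty$ as $u\to0$. For $u<1/2$,
\[
F(u)-F(1/2)=2(a-\log2)\big(L-G(u)\big)\,,\qquad G(u):=\frac{\log^22-b(2a-b)}{2(a-\log2)}\,.
\]
The function $G$ is positive near $0$, and its limits at $0$ and $1/2$ are $0$ and $-\log2$. So it has a positive maximum, and we define $q_c:=\exp(-\max G)$. The claims for $q\le q_c$ follow.

If $q>q_c$, all minimizers lie in $(0,1/2)$. With $x=u/(1-u)$,
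\[
F'(u)=\frac2u\big(g(x)-L\big)\,,\qquad g(x):=-x\log x-\log(1+x)\,.
\]
Since $g$ is strictly concave on $(0,1]$, the function $F$ has at most one local minimum in $(0,1/2)$, and there $g(x)=L$ and $g'(x)\ge0$. As $g'(1/3)=\log3-7/4<0$, we get $x<1/3$, that is, $u<1/4$. Finally, $g(x)=L$ gives $W(1-u)=-x\log x$ and $W(u)=-(1+x)\log x$.
\end{proof}

For a finite measure $\nu$ on $(0,1]$ define
\[
C_q(\nu):=\int W\,\dint\nu\qquad\text{and}\qquad Q(\nu):=(\nu\otimes\nu)\big(\{(u,v):u+v\le1\}\big)\,.
\]
Later $\nu$ will record the squared radii of the points in a cluster, $C_q$ will be the cost of the cluster and $Q$ will bound its number of edges. Let $\nu_q:=[1/2]$ for $0\le q\le q_c$. For $q_c<q<1$ let
\[
\nu_q:=\frac{u\,[u]+(1-u)\,[1-u]}{\sqrt{u(2-u)}}\,,\qquad u=u(q)\,.
\]
Then $Q(\nu_q)=1$, and Lemma \ref{lem:min} gives $C_q(\nu_q)=J(q)$ for $q\in(0,1)$.

\begin{proposition}\label{prop:var}
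For $q\in(0,1)$ and every $\nu$ we have $C_q(\nu)\ge J(q)\sqrt{Q(\nu)}$. If $q\neq q_c$, then $\nu_q$ is the only measure with $Q(\nu)\ge1$ and $C_q(\nu)\le J(q)$.
\end{proposition}
\begin{proof}
We may assume that $Q(\nu)>0$ and $C_q(\nu)<\infty$. On $(0,1/2]$ the function $v\mapsto\nu((0,v])/W(1-v)$ is upper semicontinuous, tends to $0$ at $0$ and does not vanish identically. Let $v$ be a maximizer, and put
\[
m:=\nu((0,v])>0\,,\qquad n:=\nu((v,1/2])\,,\qquad p:=\frac1{W(1-v)}\int_{(1/2,1]}W\,\dint\nu\,.
\]
By the choice of $v$, and because $W$ is decreasing,
\begin{align}
Q(\nu)&=(m+n)^2+2\int_{(1/2,1]}\nu((0,1-s])\,\nu(\dint s)\le(m+n)^2+2mp\,,\label{eq:Qbound}\\
C_q(\nu)&\ge C':=mW(v)+nW(1/2)+pW(1-v)\,.\label{eq:Cbound}
\end{align}
Keep $v$, $m$ and $C'$ fixed, and let $(n,p)\in[0,\infty)^2$ vary along the resulting segment. On this segment $(m+n)^2+2mp$ is strictly convex. At the endpoint with $p=0$ it is at most $(C')^2/F(1/2)$, since $W(v)\ge W(1/2)$. At the endpoint with $n=0$ it is at most $(C')^2/F(v)$, by the identity
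\begin{equation}\label{eq:identity}
\big(mW(v)+pW(1-v)\big)^2-F(v)(m^2+2mp)=\big(mW(v)-(m+p)W(1-v)\big)^2\,.
\end{equation}
Hence $Q(\nu)\le C_q(\nu)^2/J^2$.

Now let $Q(\nu)\ge1$ and $C_q(\nu)\le J$. Then $Q(\nu)=1$ and equality holds throughout. By \eqref{eq:Cbound} the restriction of $\nu$ to $(0,1/2]$ is $m[v]+n[1/2]$, and strict convexity gives $np=0$. If $p=0$, equality forces $v=1/2$ and $F(1/2)=J^2$, so that $q\le q_c$ and $\nu=[1/2]$. If $p>0$, then $n=0$, $F(v)=J^2$ and the right-hand side of \eqref{eq:identity} vanishes. The last fact implies $v<1/2$. As $q\ne q_c$, we obtain $q>q_c$, $v=u(q)$ and $m/(m+p)=u(q)$. Equality in \eqref{eq:Qbound} means that ${\bf 1}\{1-s\ge v\}/W(s)=1/W(1-v)$ for $\nu$-almost all $s>1/2$. Thus $\nu=m[v]+p[1-v]=\nu_q$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $q_d\to q\in[0,1)\setminus\{q_c\}$. If $Q(\nu^{(d)})\ge1-o(1/J(q_d))$ and $C_{q_d}(\nu^{(d)})\le J(q_d)+o(1)$, then $\nu^{(d)}\to\nu_q$ weakly as measures on $[0,1]$.
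\end{lemma}
\begin{proof}
The total mass satisfies $|\nu^{(d)}|\ge Q(\nu^{(d)})^{1/2}$, and $C_{q_d}(\nu^{(d)})=L_d|\nu^{(d)}|+\int\log(1/u)\,\nu^{(d)}(\dint u)$. So \eqref{eq:JL} yields
\[
\int\log(1/u)\,\nu^{(d)}(\dint u)\le\log2+o(1)\qquad\text{and}\qquad|\nu^{(d)}|\le1+\frac{\log2+o(1)}{L_d}\,.
\]
The sequence is therefore relatively compact. By semicontinuity, each limit point $\nu$ has no mass at $0$ and satisfies $Q(\nu)\ge1$ and $\int\log(1/u)\,\nu(\dint u)\le\log2$. If $q>0$, we also get $C_q(\nu)\le\limsup J(q_d)\le J(q)$, and Proposition \ref{prop:var} applies. If $q=0$, then $|\nu|\le1$, so $Q(\nu)\ge1$ forces $\nu$ to be a probability measure on $(0,1/2]$. The bound on the integral then gives $\nu=[1/2]$.
\end{proof}

\section{General bounds for dense subgraphs}\label{sec:dense}

In Sections \ref{sec:dense}--\ref{sec:structure} we assume that $q\le q_0$ for a constant $q_0<1$, and that $\mu\to\infty$. Implicit constants may depend on $q_0$ and on other fixed parameters. By \eqref{eq:JL} and \eqref{eq:M}, the numbers $J$ and $L$ are of the same order and bounded away from zero, and
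\begin{equation}\label{eq:logM}
\log M=O(\log\mu+dJ)\,.
\end{equation}
Call a positive sequence $\eps=\eps_d\to0$ \emph{admissible} if $\eps d\to\infty$ and $\eps^2\sqrt\mu\to\infty$. Such sequences exist. Given one, choose $\gamma=\gamma_d\to0$ so slowly that $\gamma^3\eps d\to\infty$ and $\gamma^2\eps^2\sqrt\mu\to\infty$, and put $m:=\lceil\eps^{-1}\gamma^{-2}\rceil$. Then
\begin{equation}\label{eq:m}
m=o(\gamma d)\,,\qquad m=o(\eps\sqrt\mu)\,,\qquad\log(2mM^{2m})=o\big(d\sqrt\mu\,(1+\eps J)\big)\,.
\end{equation}
For a finite set $Y$ write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the orthogonal projection of $x$ onto the linear span of $Y$. If $x\in U(Y)$, then $\|x^\perp\|\le\rho$, and so
\[
u_Y(x):=\frac{\gamma+\|x^\perp\|^2/\rho^2}{1+4\gamma}\in(0,1)\,.
\]
An ordered pair $(x,y)$ of distinct points of $U(Y)$ is \emph{good} if $x\sim y$ and $|\langle x^\perp,y^\perp\rangle|\le\gamma\rho^2$. Expanding $\|x-\sigma y\|^2\le\rho^2$ shows that a good pair satisfies
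\begin{equation}\label{eq:good}
\|x^\parallel-\sigma y^\parallel\|^2\le(1+4\gamma)\rho^2\big(1-u_Y(x)-u_Y(y)\big)\,.
\end{equation}
In particular $u_Y(x)+u_Y(y)\le1$.

\begin{lemma}\label{lem:project}
Every finite set $S\neq\emptyset$ has subsets $Y$ and $S'\subset U(Y)\setminus Y$ such that $1\le|Y|\le2m$ and $S'$ contains at least $2e(S)-3\eps|S|^2-4m|S|$ good pairs.
\end{lemma}
\begin{proof}
Sample $m$ points of $S$ uniformly and independently. A vertex with degree $p|S|$ in $S$ has no neighbour in the sample with probability $(1-p)^m$, and $p(1-p)^m\le1/m$. So for some outcome $Y_0$, the degrees of the vertices outside $S_0:=S\cap U(Y_0)$ sum to at most $|S|^2/m\le\eps|S|^2$.

Start with $Y=Y_0$. As long as some $y\in S_0$ satisfies $\sum_{x\in S_0}\langle x^\perp,y^\perp\rangle^2>\rho^4|S|/m$, add it to $Y$. The sum $\sum_{x\in S_0}\|x^\perp\|^2$ is initially at most $\rho^2|S|$, and each step decreases it by
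\[
\sum_{x\in S_0}\frac{\langle x^\perp,y^\perp\rangle^2}{\|y^\perp\|^2}>\frac{\rho^2|S|}m\,.
\]
Thus there are at most $m$ steps. At the end, at most $|S|^2/(m\gamma^2)\le\eps|S|^2$ ordered pairs in $S_0$ have $|\langle x^\perp,y^\perp\rangle|>\gamma\rho^2$. Passing to $S':=S_0\setminus Y$ removes at most $4m|S|$ further ordered pairs.
\end{proof}

\begin{lemma}\label{lem:volume}
There is a sequence $0\le\beta_d\to0$ such that, for all $Y$ with $|Y|\le2m$, the function
\[
f_Y(x):=\frac d2\big(W(u_Y(x))-\beta\big)\,{\bf 1}\{x\in U(Y)\}
\]
is non-negative and satisfies $\int(e^{f_Y}-1)\,\dint\Lambda\le\sqrt{2\mu}$.
\end{lemma}
\begin{proof}
Let $j\le2m$ be the dimension of the span of $Y$, and let $X$ be uniform in $\BB^d$. The density of $\|X^\perp\|$ on $[0,1]$ is at most $d\,(\kappa_j\kappa_{d-j}/\kappa_d)\,r^{d-j-1}$, where $\kappa_0=1$. Since $\BB^d$ contains $\sqrt{j/d}\,\BB^j\times\sqrt{1-j/d}\,\BB^{d-j}$ and $m=o(d)$, we have $\kappa_j\kappa_{d-j}/\kappa_d\le e^{o(d)}$ uniformly in $j$. Moreover, $(\gamma+r^2)^{-d/2}\le\gamma^{-(j+1)/2}r^{-(d-j-1)}$. The balls forming $U(Y)$ are centred in the span of $Y$, so \eqref{eq:Delta} and \eqref{eq:m} give
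\[
\int_{U(Y)}(qu_Y)^{-d/2}\,\dint\Lambda\le2m\,\Delta q^{-d/2}(1+4\gamma)^{d/2}\gamma^{-m-1}d\,e^{o(d)}=\sqrt{2\mu}\,e^{o(d)}\,.
\]
Choose $\beta$ so that $e^{\beta d/2}$ dominates the last factor. Non-negativity follows from $W\ge L\ge\log(1/q_0)$.
\end{proof}

\begin{proposition}\label{prop:dense}
Fix $s,K>0$, let $\eps$ be admissible and put $k:=\sqrt{2s\mu}$. Let $\cD(s,K)$ be the event that some $S\subset\eta\cap\BB_*$ has $|S|\le Kk$ and $e(S)\ge(1-3\eps)s\mu$. Then
\begin{align}
\PP(\cD(s,K))&\le\exp\Big(-\frac{dk}2\big(J-O(\eps J)-o(1)\big)\Big)\,,\label{eq:denseup}\\
\PP\big(e(\eta\cap\BB_\rho(0))\ge(1+\eps)s\mu\big)&\ge\exp\Big(-\frac{dk}2\big(J+O(\eps J)+o(1)\big)\Big)\,.\label{eq:denselow}
\end{align}
\end{proposition}
\begin{proof}
On $\cD(s,K)$ take $Y$ and $S'$ from Lemma \ref{lem:project}. By \eqref{eq:m} there are at least $(1-O(\eps))k^2$ good pairs in $S'$. Hence, by \eqref{eq:good},
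\begin{equation}\label{eq:nu}
\nu:=\frac1k\sum_{x\in S'}[u_Y(x)]\qquad\text{satisfies}\qquad Q(\nu)\ge1-O(\eps)\,.
\end{equation}
Proposition \ref{prop:var} yields
\begin{equation}\label{eq:cost}
\sum_{x\in\eta\setminus Y}f_Y(x)\ge\sum_{x\in S'}f_Y(x)\ge\frac{dk}2\big(C_q(\nu)-K\beta\big)\ge\frac{dk}2\big(J-O(\eps J)-o(1)\big)\,.
\end{equation}
Apply Lemma \ref{lem:union} for each $\ell\le2m$. Together with Lemma \ref{lem:volume} and \eqref{eq:m}, this proves \eqref{eq:denseup}.

For \eqref{eq:denselow} write $\nu_q=\sum_i\alpha_i[u_i]$ with $u_1\le1/2$. If $\nu_q$ has only one atom, all terms with index $2$ below are omitted. We have $\alpha_i\le J/L=O(1)$ and $W(u_i)\le J^2/L=O(J)$. Put
\[
k_i:=\lceil(1+\eps)\alpha_ik\rceil\,,\qquad r_i:=\rho\sqrt{(1-\gamma)u_i}\,,\qquad G_1:=\BB_{r_1}(0)\,,\qquad G_2:=\BB_{r_2}(0)\setminus G_1\,.
\]
Since $u_1/u_2<1/3$, we have $\frac12\sqrt{2\mu}\,((1-\gamma)qu_i)^{d/2}\le\Lambda(G_i)\le\sqrt{2\mu}$. By \eqref{eq:poisson} and $\eps k\to\infty$,
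\[
-\log\PP\big(|\eta\cap G_i|=k_i\text{ for all }i\big)\le\frac d2\sum_ik_i\big(W(u_i)+o(1)\big)+O(k)\le\frac{dk}2\big(J+O(\eps J)+o(1)\big)\,.
\]
Given these counts, the points are independent and isotropic. Consider the pairs $\{x,y\}$ among them with at least one point in $G_1$. Their number is
\[
\binom{k_1}2+k_1k_2\ge(1+\eps)^2s\mu-O(k)\ge(1+2\eps-o(\eps))s\mu\,.
\]
Each has $\|x\|^2+\|y\|^2\le(1-\gamma)\rho^2$. If the cosine of the angle between $x$ and $y$ has modulus at most $\gamma$, then $\|x\pm y\|\le\rho$, and so $x\sim y$. The cosine has second moment $1/d$. By Markov's inequality, with probability at least $1/2$ the fraction of non-adjacent pairs is at most $2/(\gamma^2d)=o(\eps)$. This proves \eqref{eq:denselow}.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

Let $\Phi$ denote the minimum in \eqref{eq:first}, and put $k:=\sqrt{2t\mu}$. Passing to subsequences, it suffices to consider the two regimes
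\begin{align}
\sqrt\mu/(dJ)&\to\infty\,,\label{eq:reg1}\\
\sqrt\mu/(dJ)&=O(1)\,.\label{eq:reg2}
\end{align}
In regime \eqref{eq:reg1} we choose $\eps\to0$ such that
\begin{equation}\label{eq:eps}
\eps d\to\infty\qquad\text{and}\qquad\eps^2\sqrt\mu/(dJ)\to\infty\,.
\end{equation}
This sequence is admissible. Condition \eqref{eq:growth} implies \eqref{eq:reg1}, and under \eqref{eq:growth} we can and do also arrange that $\eps J\to0$.

\begin{lemma}\label{lem:reduce}
In regime \eqref{eq:reg1} there is a constant $K$ such that $\PP(\cT\setminus\cD(t,K))\le e^{-dJk}$.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:seed} with $n:=\lceil2(1+t)dJk/(t\eps)\rceil$. Outside an event of probability at most $e^{-2dJk}$, the event $\cT$ provides a seed $S$. By \eqref{eq:Delta} and $\eps\ge1/d$,
\[
\sum_{x\in S}A(x)\le2n\Delta=\eps\mu\,O(d^3Je^{-dL/2})=o(\eps\mu)\,.
\]
So $e(S)\ge(1-2\eps)t\mu$. Successively delete vertices whose degree in the current set is below $D:=\eps t\mu/(2n)$. The remaining set, again called $S$, has $e(S)\ge(1-3\eps)t\mu$ and minimum degree at least $D$, and it lies in $\BB_*$. The number $D$ is of order $\eps^2\sqrt\mu/(dJ)$. Hence $D\to\infty$ and $\sqrt\mu=O(Dd^3J)$.

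It remains to bound the probability that $\eta$ contains a set $S$ of size $j>Kk$ with minimum degree at least $D$. Necessarily $j>D$, so $\ell:=\lceil j/D\rceil\le2j/D$. A uniformly chosen $\ell$-subset of $S$ contains a neighbour of a given vertex with probability at least $1-(1-D/j)^\ell\ge1-1/e$. So some $\ell$-subset $Y$ satisfies
\[
|(S\cap U(Y))\setminus Y|\ge(1-1/e-2/D)j\ge j/2\,.
\]
Apply Lemma \ref{lem:union} to $\frac{dL}4{\bf 1}_{U(Y)}$, with $a=jdL/8$ and
\[
b=\ell\Delta e^{dL/4}=j\,O(d^3Je^{-dL/4})=o(j)\,.
\]
By \eqref{eq:logM} we have $\ell\log M=O\big(j(\log D+dJ)/D\big)=o(jdL)$. These estimates are uniform in $j$, so the probability is at most $e^{-jdL/9}$. If $K$ is large, the sum over $j>Kk$ is at most $e^{-2dJk}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate} in regime \eqref{eq:reg1}]
By \eqref{eq:moments}, the variable $e(\eta\setminus\BB_\rho(0))$ has mean at least $(1-2q^d)\mu$ and variance $O(\mu^{3/2})=o(\eps^2\mu^2)$. It is therefore at least $(1-\eps t)\mu$ with probability tending to one. It is also independent of $\eta\cap\BB_\rho(0)$, so \eqref{eq:denselow} with $s=t$ gives a lower bound for $\PP(\cT)$. Lemma \ref{lem:reduce} and \eqref{eq:denseup} give an upper bound. Together,
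\[
-\log\PP(\cT)=\frac{dk}2\big(J+O(\eps J)+o(1)\big)\,.
\]
Under \eqref{eq:growth} this is \eqref{eq:second}. It also implies \eqref{eq:first}. Indeed, by \eqref{eq:reg1} any minimizing $s$ tends to $t$, so that $\Phi=(1+o(1))dJk/2$.
\end{proof}

In regime \eqref{eq:reg2}, the quantity $\Phi$ is of order $\mu$. Moreover $\log\mu=o(dL)$, and hence
\begin{equation}\label{eq:sparse}
2\mu\Delta=e^{-(1/2+o(1))dL}\,.
\end{equation}
Isolated edges now contribute to the upper tail.

\begin{lemma}\label{lem:matching}
In regime \eqref{eq:reg2} let $\eta':=\eta\setminus\BB_\rho(0)$. For fixed $w\ge0$,
\[
\PP\big(e(\eta')\ge(1+w)\mu\big)\ge e^{-\mu(H(w)+o(1))}\,.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:moments}, $\mu':=\EE[e(\eta')]=(1+o(1))\mu$, and $e(\eta')/\mu\to1$ in probability. Fix $\tau>0$ and put $r:=\lceil(w+\tau)\mu\rceil$. Let $N_r$ count the $r$-tuples of pairwise disjoint edges of $\eta'$. Mecke's formula gives
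\[
\EE[N_r\,g(\eta')]=(\mu')^r\,\EE[g(\eta'\cup\zeta)]
\]
for $g\ge0$. Here $\zeta$ is independent of $\eta'$ and consists of $r$ independent pairs with law ${\bf 1}\{x\sim y\}\Lambda'(\dint x)\Lambda'(\dint y)/(2\mu')$, where $\Lambda'$ is the intensity measure of $\eta'$.

Each point of $\zeta$ has density at most $\Delta/(2\mu')$ with respect to $\Lambda$. Therefore the non-negative variable $e(\eta'\cup\zeta)-e(\eta')-r$ has mean at most $2r\Delta+2r^2\Delta^2/\mu'=o(1)$. Let $\cG$ be the set of configurations with between $(1+w)\mu$ and $b:=\lfloor(1+w+2\tau)\mu\rfloor$ edges. Then $\PP(\eta'\cup\zeta\in\cG)\to1$, while $N_r\le b(b-1)\cdots(b-r+1)$ if $\eta'\in\cG$. Taking $g={\bf 1}_\cG$ we obtain
\[
-\log\PP(\eta'\in\cG)\le\sum_{i=0}^{r-1}\log\frac{b-i}{\mu'}+o(1)=\mu\int_{1+\tau}^{1+w+2\tau}\log x\,\dint x+o(\mu)\le\mu H(w+2\tau)+o(\mu)\,.
\]
Let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate} in regime \eqref{eq:reg2}]
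Take any admissible $\eps$. Fix $\tau>0$ with $t/\tau\in\NN$, and consider the grid $\{0,\tau,\ldots,t\}$. Round a minimizer in \eqref{eq:first} down to a grid point $s$. Combine Lemma \ref{lem:matching} for $w=t-s$ with \eqref{eq:denselow}, which is not needed if $s=0$. By independence, and since $H$ is Lipschitz on $[0,t]$,
\[
-\log\PP(\cT)\le(1+o(1))\Phi+O(\tau\mu)\,,
\]
where the implicit constant does not depend on $\tau$.

For the opposite bound, let $S$ be the union of the connected components with at least three vertices, and let $I$ be the number of components with two vertices. Then $\cE=e(S)+I$. If $|S|=j$, then $S$ has a spanning forest with $i\le j/3$ trees, none of them a single vertex. Integrating out leaves shows that a given labelled forest of this kind has on average at most $(2\mu)^i\Delta^{j-2i}\le(2\mu\Delta)^{j/3}$ embeddings. There are at most $j^j$ labelled forests on $j$ vertices. By \eqref{eq:sparse},
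\[
\PP(|S|=j)\le\frac{j^j}{j!}(2\mu\Delta)^{j/3}\le e^{-jdL/7}\,.
\]
Since $\Phi\le dJk/2$, there is a constant $K$ with $\PP(|S|>K\sqrt\mu)\le e^{-2\Phi}$.

Put $\cA_s:=\{|S|\le K\sqrt\mu,\ e(S)\ge s\mu\}$. Deleting isolated edges does not change $S$, so Mecke's formula gives $\EE[I(I-1)\cdots(I-r+1){\bf 1}_{\cA_s}]\le\mu^r\PP(\cA_s)$ for all $r$. Hence $\EE[(1+w)^I{\bf 1}_{\cA_s}]\le e^{w\mu}\PP(\cA_s)$ for $w\ge0$. Markov's inequality and \eqref{eq:denseup} now give, for fixed $s\ge0$,
\[
\PP\big(\cA_s,\ I\ge(1+w)\mu\big)\le e^{-\mu H(w)}\PP(\cA_s)\qquad\text{and}\qquad\PP(\cA_s)\le\exp\Big(-(1-o(1))\frac d2J\sqrt{2s\mu}\Big)\,.
\]
On $\cT\cap\cA_0$, either $\cA_t$ occurs, or there is a grid point $s<t$ such that $\cA_s$ occurs and $I\ge(1+t-s-\tau)\mu$. Summing over the grid yields
\[
-\log\PP(\cT)\ge(1-o(1))\Phi-O(\tau\mu)\,.
\]
As $\Phi$ is of order $\mu$, letting $\tau\to0$ proves \eqref{eq:first}.
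\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{sec:structure}

We first show that a clique lies in a set of small volume which is determined by few of its points. We use the following case of Riesz's rearrangement inequality \cite[Theorem 3.7]{LL}. The probability that independent uniform points of two sets of finite positive volume are at distance at most $1$ does not decrease if both sets are replaced by centred balls of the same volumes.

\begin{lemma}\label{lem:container}
For every $c>0$ there is $v\in(1/3,1/2)$ such that the following holds for large $d$. One can assign measurably to each finite non-empty $Z\subset\RR^d$ a set $\Gamma(Z)$ with $V_d(\Gamma(Z))\le\kappa_d\delta^dv^{d/2}$, so that every finite non-empty set $T$ of diameter at most $\delta$ has a subset $Z$ with $|Z|\le de^{cd}$ and $T\subset\Gamma(Z)$.
\end{lemma}
\begin{proof}
By scaling let $\delta=1$, and put $\theta:=e^{-cd}$. The cosine of the angle between independent isotropic vectors has density at least $\frac12(1-x^2)^{(d-3)/2}$ on $[-1,1]$. So we can fix $a\in(0,1/2)$ such that, for large $d$, this cosine is below $-a$ with probability greater than $2\theta$. Choose $v'<v<1/2$ with $2v'(1+a)>1$.

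Let $P(Z):=\bigcap_{z\in Z}\BB_1(z)$. If $V_d(P(Z))\le\kappa_dv^{d/2}$, put $\Gamma(Z):=P(Z)$. Otherwise put
\[
\Gamma(Z):=\big\{x\in P(Z):V_d(P(Z)\setminus\BB_1(x))\le\theta V_d(P(Z))\big\}\,.
\]
Suppose that $V_d(\Gamma(Z))>\kappa_dv^{d/2}$. Independent uniform points of $\Gamma(Z)$ and $P(Z)$ are at distance greater than $1$ with probability at most $\theta$. By Riesz's inequality the same holds for two centred balls with radii greater than $\sqrt v$. But with probability at least $1/2$, and independently of their directions, uniform points of these balls both have squared norm at least $v'$. Their squared distance is thus at least $2v'(1+a)>1$ with probability greater than $\theta$. This contradiction proves the volume bound.

Given $T$, start with a one-point subset $Z$, and add a point of $T\setminus\Gamma(Z)$ to $Z$ as long as there is one. We always have $T\subset P(Z)$. So a step is taken only if $V_d(P(Z))>\kappa_d3^{-d/2}$, and it multiplies $V_d(P(Z))$ by less than $1-\theta$. At the end $|Z|\le2+d\log3/(2\theta)\le d/\theta$.
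\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Here $\rho=q=\delta$ and $\sigma=1$. We are in regime \eqref{eq:reg1} with $\eps J\to0$. By \eqref{eq:second}, \eqref{eq:m} and Lemmas \ref{lem:union} and \ref{lem:volume}, there is a sequence $\xi_d\to0$ such that the statement
\begin{equation}\label{eq:regular}
\sum_{x\in\eta\setminus Y}f_Y(x)\le\frac{dk}2(J+\xi)\qquad\text{for all }Y\subset\eta\cap\BB_*\text{ with }1\le|Y|\le2m
\end{equation}
fails with probability $o(\PP(\cT))$. Call a configuration \emph{regular} if it satisfies \eqref{eq:regular} and belongs to $\cD(t,K)$, with $K$ from Lemma \ref{lem:reduce}. By that lemma, $\eta$ is regular with conditional probability tending to one.

Consider an arbitrary sequence of regular configurations. Because it is arbitrary, the error terms below may be taken uniform over all regular configurations. Take $Y$, $S'$ and $\nu$ as in \eqref{eq:nu}. By \eqref{eq:cost} and \eqref{eq:regular} we have $C_q(\nu)\le J+o(1)$. Lemma \ref{lem:stable} shows that $\nu\to\nu_{\delta_\infty}=\sum_i\alpha_i[u_i]$. So, apart from $o(k)$ points, $S'$ consists of disjoint sets $S_i$ with $|S_i|=(\alpha_i+o(1))k$ and $u_Y=u_i+o(1)$ uniformly on $S_i$. In case (a) we set $S_2:=\emptyset$.

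By \eqref{eq:good} there is no good pair within $S_2$. The number of all other ordered pairs in $S_1\cup S_2$ is $(1+o(1))k^2$, and $S'$ contains at least $(1-o(1))k^2$ good pairs. Hence all but $o(k^2)$ of these other pairs are good.

Let $S_*:=S_1$ in case (a) and $S_*:=S_2$ in case (b). By \eqref{eq:good}, each good pair in $S_1\times S_*$ has $\|x^\parallel-y^\parallel\|=o(\delta)$. Choose $x_0\in S_1$ that forms a good pair with all but $o(k)$ points of $S_*$, and put $z:=x_0^\parallel$. All but $o(k)$ points of $S_1$ form good pairs with at least half of $S_*$, and thus share a partner with $x_0$. After discarding $o(k)$ points, we therefore have $\|x^\parallel-z\|=o(\delta)$ on $S_1\cup S_2$. It follows that
\[
\|x-z\|^2=\|x^\perp\|^2+o(\delta^2)=(u_i+o(1))\delta^2\,,\qquad x\in S_i\,.
\]
The discarded points carry $o(k^2)$ edges of $S'$, so $e(S_1\cup S_2)\ge(1-o(1))t\mu$. This proves (b) and the first part of (a).

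For the second part of (a), choose $c>0$ with $\mu\ge e^{4cd}$, and take $v$ and $\Gamma$ from Lemma \ref{lem:container}. Put
\[
f_{Y,Z}:=\max\Big\{f_Y,\ \frac d2\,W(v){\bf 1}_{\Gamma(Z)}\Big\}\,.
\]
Then $\int(e^{f_{Y,Z}}-1)\,\dint\Lambda\le2\sqrt{2\mu}$ by Lemma \ref{lem:volume} and \eqref{eq:Delta}, and $f_{Y,Z}=O(d^2)$.

Suppose that a regular configuration contains a set $T\subset\BB_*$ of diameter at most $\delta$ with $|T|>\tau k$. Apply Lemma \ref{lem:container} to $T\setminus Y$. We get a set $Z$, disjoint from $Y$, with $|Z|\le d\mu^{1/4}$. Recall that $u_Y=1/2+o(1)$ on $S_1$. So every $x\in T\setminus Y$, except possibly the $o(k)$ points of $S'\setminus S_1$, satisfies
\[
f_{Y,Z}(x)\ge f_Y(x){\bf 1}\{x\in S'\}+\frac d2\Big(\log\frac1{2v}-o(1)\Big)\,.
\]
Since $|Z|d^2=o(dk)$, it follows from \eqref{eq:cost} that
\[
\sum_{x\in\eta\setminus(Y\cup Z)}f_{Y,Z}(x)\ge\frac{dk}2\Big(J+\tau\log\frac1{2v}-o(1)\Big)\,.
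\]
By \eqref{eq:logM} we have $(2m+d\mu^{1/4})\log M=o(dk)$. Apply Lemma \ref{lem:union} and sum over the sizes of $Y$ and $Z$. The probability that such sets exist is at most $\exp\big(-\frac{dk}2(J+\tau\log\frac1{2v}-o(1))\big)$. As $v<1/2$, this is $o(\PP(\cT))$ by \eqref{eq:second}.
\end{proof}

\section{Proof of Theorem \ref{thm:hub}}\label{sec:hub}

We now assume that $\liminf q>1$ and $j:=\mu/\Delta\to\infty$. By \eqref{eq:Delta}, $\Delta=2jq^d$. Put
\[
R:=\max\{\delta,2\}\,,\qquad a:=1-q^2/4=1-\rho^2/R^2\,,\qquad b:=a+1/d\,,\qquad w(x):=4\|x\|^2/R^2\,.
\]
For large $d$ we have $1/d\le b\le4/5$. Fix $\tau\in(0,1/2)$ and define the balls $G_\pm:=\{x:w(x)\le b^{1\pm\tau}\}$. Since $2j=\kappa_d\lambda(R/2)^d$,
\begin{equation}\label{eq:Gpm}
\Lambda(G_\pm)=2j\,b^{(1\pm\tau)d/2}\,.
\end{equation}

\begin{lemma}\label{lem:degree}
Uniformly in $x\in G_+$ we have $A(x)=(1-o(1))\Delta$. Uniformly in $x\notin G_-$ we have $A(x)=o(\Delta/d^2)$.
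\end{lemma}
\begin{proof}
Let $X=(X_1,\ldots,X_d)$ be uniform in $\BB^d$, and let $w=w(x)$. Since $A(x)=\Lambda(\BB_\delta(x)\cap\BB_2(-x))$,
\begin{equation}\label{eq:A}
\frac{A(x)}\Delta=\PP(\|\rho X+2x\|\le R)=\PP\Big(w+2\sqrt{(1-a)w}\,X_1\le a+(1-a)(1-\|X\|^2)\Big)\,.
\end{equation}
Let $x\notin G_-$. Then $dw\ge d^\tau$ and $w-a\ge cw$, where $c:=1-(4/5)^\tau$. The event in \eqref{eq:A} requires $1-\|X\|^2\ge cw/2$ or $X_1\le-c\sqrt w/4$. Comparison with the volume of a smaller ball gives $\PP(1-\|X\|^2\ge y)\le e^{-dy/2}$ and $\PP(X_1\le-y)\le e^{-dy^2/2}$ for $y\ge0$. Hence $A(x)\le2\Delta\exp(-c^2d^\tau/32)$.

For $x\in G_+$, the left-hand side of the last inequality in \eqref{eq:A} is at most
\[
\Xi:=b^{1+\tau}+2b^{(1+\tau)/2}|X_1|\,,
\]
and $\EE[X_1^2]\le1/d\le b$. Passing to a subsequence, assume that $b\to b_0$. If $b_0>0$, then $\Xi\to b_0^{1+\tau}$ in probability, while $a\to b_0>b_0^{1+\tau}$. If $b_0=0$, then $\Xi/b\to0$ in probability. In this case we use that the right-hand side is at least $b\min\{1,d(1-\|X\|^2)/4\}$, and that $d(1-\|X\|^2)$ converges in distribution to an exponential variable. In both cases the probability in \eqref{eq:A} tends to one, uniformly on $G_+$.
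\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hub}]
Apply Lemma \ref{lem:seed} with $\eps=\tau$ and $n=\lceil d^2j\rceil$. The exceptional probability has an exponent of order $d^2j$, and is negligible since $\log(1/b)\le\log d$. A seed $S$ has $e(S)\le2n^2=O(d^4q^{-d}\mu)=o(\mu)$. By Lemma \ref{lem:degree}, its points outside $G_-$ contribute $o(\mu)$ to $\sum_{x\in S}A(x)$. So the existence of a seed implies $|\eta\cap G_-|\ge(1-2\tau)tj$. By \eqref{eq:poisson} and \eqref{eq:Gpm},
\[
-\log\PP(\cT)\ge\big((1-2\tau)(1-\tau)-o(1)\big)\,\frac d2\,tj\log\frac1b\,.
\]

Conversely, condition on $\eta\cap G_+$ and suppose that it has exactly $i:=\lceil(1+\tau)tj\rceil$ points. The number of edges between these points and $\eta\setminus G_+$ is a sum, over $\eta\setminus G_+$, of a function bounded by $i$. By Lemma \ref{lem:degree} and $\Lambda(G_+)=o(\Delta)$, its mean is $(1-o(1))i\Delta=(1+\tau+o(1))t\mu$. Its variance is at most $i^2\Delta=o(\mu^2)$, since $\Delta\to\infty$. Moreover, \eqref{eq:moments} and \eqref{eq:Gpm} show that $e(\eta\setminus G_+)/\mu\to1$ in probability. The conditional probability of $\cT$ thus tends to one, uniformly in the positions of the $i$ points. By \eqref{eq:poisson} and \eqref{eq:Gpm},
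\[
-\log\PP(\cT)\le\big((1+\tau)^2+o(1)\big)\,\frac d2\,tj\log\frac1b\,.
\]
Letting $\tau\to0$ finishes the proof.
\end{proof}

\end{document}
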